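# Near-Optimal Parent Search on Almost Every Sparse Causal Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many atomic interventions are needed to find the parent of the reward in an unknown causal graph on $n$ nodes. Konobeev, Etesami and Kiyavash stated that their algorithm RAPS is optimal on every graph, at a cost given by a closed formula. We show that both statements are false and that no other algorithm meets this goal: the best possible worst-case ratio to the optimum of each instance is $\Theta(n/\sqrt{\log n})$.

Our main theorem recovers the goal on almost all sparse instances. For **every** sequence of in-degrees bounded by $d$, one simple algorithm is within a factor $(d\log n)^{O(1)}$ of optimal on almost all graphs and parents. This holds even against learners designed for the instance at hand.

Up to logarithmic factors, the optimum is $n^{1/d}$ when each node has $d\ge2$ parents. We also determine it for Erdős–Rényi graphs of every density. At a sufficiently large logarithmic average degree, our algorithm uses polylogarithmically many interventions where RAPS uses nearly $n$.

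## 1 Introduction

In a causal bandit, the arms are interventions on a system of variables, and the learner observes all the variables after each action (Lattimore et al., 2016). If the reward has one parent, the problem becomes a small ordinary bandit as soon as that parent is known. The dependence of the regret on the causal graph therefore comes from the search for the parent.

Konobeev et al. (2023) posed this search problem with no prior knowledge of the graph. They sought a single algorithm that is as good on each graph as any other algorithm, and proposed RAPS, which intervenes on a random remaining candidate. However, a node that has been ruled out as the parent can still be a very useful node to intervene on. We show that this can change the cost exponentially, even on random graphs. Our contributions are as follows.

- We give an algorithm that delays the removal of refuted nodes (Section 5). We bound its cost on every graph and prove a corrected universal lower bound (Section 6).
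- We determine the best competitive ratio over all graphs, which is $\Theta(n/\sqrt{\log n})$ (Section 6.3).
- We prove that our algorithm is nearly optimal on almost every instance with any prescribed small in-degrees (Theorem 7.1).
- We find the optimal cost, up to logarithmic factors, for graphs of constant in-degree and for all Erdős–Rényi graphs (Sections 7.1 and 7.2). These results carry over to regret (Section 4).

## 2 Related Work

Lu et al. (2021) find the parent quickly on trees and some chordal graphs, given the essential graph. Choo and Shiragur (2023) also start from the essential graph and orient a chosen set of edges. Shahverdikondori et al. (2025) study worst-case regret without assumptions on effect sizes, where the graph gives no advantage. Carmo et al. (2004) search random partial orders that are known to the learner.

The closest work is Konobeev et al. (2023), from which we take the model and the analysis by random permutations. A related elimination rule appears in Tao (2018). For Erdős–Rényi graphs, the polylogarithmic guarantee of Konobeev et al. requires edge probability $1/\mathrm{polylog}(n)$. We refute Theorems 6.1 and G.1 of the arXiv version of that paper, and use none of its theorems.

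Comparing an algorithm with one that knows the input up to relabeling follows Afshani et al. (2017) and Grossman et al. (2020). Ben-Eliezer et al. (2023) show for other search problems that such knowledge can give a polynomial advantage. Our proofs use switchings in the style of McKay and Wormald (1990). The growth of ancestor sets is known from Janson (2024) for constant in-degree and from Pittel and Tungol (2001) for Erdős–Rényi graphs. We prove the simple estimates that we need.

## 3 Preliminaries

Let $G$ be a directed acyclic graph (DAG) on a set $V$ of $n$ variables with values in $[K]$. The sets $\mathcal A(X)$ and $\mathcal D(X)$ of ancestors and descendants both contain $X$. The reward $R\in[0,1]$ lies outside $V$ and has parent $P\in V\cup\{\varnothing\}$, where $\mathcal A(\varnothing)=\emptyset$.

Throughout, $n$ is sufficiently large and $\lesssim$ hides a universal constant. *With high probability* means with probability $1-O(1/\log n)$.

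### 3.1 Problem Setting

A *probe* of $Y$ returns $\mathcal D(Y)$ and tells whether $Y\in\mathcal A(P)$. It is *positive* if so and *negative* otherwise. This is the information that RAPS extracts by intervening on $Y$. The probe *refutes* a hypothesis $X\in V\cup\{\varnothing\}$ exactly when $Y$ belongs to the set of *witnesses*
$$W(X)=\mathcal A(P)\triangle\mathcal A(X).$$
A learner stops when only one hypothesis is unrefuted. It cannot stop earlier if it must be correct for every parent, even when it knows $G$.

Nodes are presented under uniformly random names. Let $N_{\mathcal L}(G,P)$ be the expected number of distinct nodes probed by a learner $\mathcal L$, and let
$$\mathrm{OPT}(G,P)=\inf_{\mathcal L}N_{\mathcal L}(G,P).$$
The infimum includes learners designed for $(G,P)$. This is the benchmark of Konobeev et al.

Write $w(X)=|W(X)|$ and $s(X)=|\mathcal A(P)\cup\mathcal A(X)|$, and put
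$$F=\sum_{X\in V}\frac1{|W(X)\cup\{X\}|},\qquad U=\sum_{X\in V}\frac1{s(X)}.$$
Then $1\le U\le F$. The two statements that we refute are $N_{\rm RAPS}=F$ and $\mathrm{OPT}\ge F$.

## 4 Regret Analysis

Let $P\ne\varnothing$, and let $R_T$ be the expected cumulative regret after $T\ge2$ rounds. Probes can be implemented under the two assumptions of Konobeev et al., with known $\varepsilon,\Delta>0$.

**Assumption 4.1.** If $X$ is a proper ancestor of $Y$, some intervention $do(X=x)$ changes the probability of some value of $Y$ by more than $\varepsilon$.

**Assumption 4.2.** If $X\in\mathcal A(P)$, some intervention $do(X=x)$ changes the mean reward by more than $\Delta$.

Let $\Delta_x$ be the suboptimality gap of $do(P=x)$, and let DPS denote the algorithm of Section 5. The following theorem is proved in Appendix F.

**Theorem 4.3.** *Under these assumptions, DPS followed by UCB satisfies*
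$$R_T\lesssim \frac{K\log(nKT)}{\min\{\varepsilon,\Delta\}^2}\,N_{\rm DPS}(G,P)+\sum_{x:\Delta_x>0}\frac{\log T}{\Delta_x}.$$
*Conversely, every $(G,P)$ carries a binary model satisfying the assumptions with $\varepsilon=\Delta=1/2$ in which every learner using atomic interventions has $R_T\ge U-1$ for $T\ge n$.*

Whenever $N_{\rm DPS}$ is close to $U$, the dependence of this bound on the graph is therefore nearly optimal.

## 5 Delayed Parent Search Algorithm

RAPS keeps a set $C$, initially $V$, and probes a uniform $Y\in C$. A positive answer replaces $C$ by $(C\cap\mathcal D(Y))\setminus\{Y\}$. A negative answer replaces it by $C\setminus\mathcal D(Y)$. Equivalently, RAPS scans a random permutation and probes each node that is in $C$ when its turn comes.

Consider the graph $Y\to P\leftarrow Z\to X$. If RAPS starts at $P,Y,Z$ or $X$, its expected cost is $1,2,5/2$ or $8/3$, respectively. The average is $49/24$, whereas $F=2$. The formula overlooks that probing $Z$ discards $Y$, although $Y$ is still useful as a witness against $X$.

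Our algorithm keeps refuted nodes available for longer. Let $L=\lceil2\log_2n\rceil+1$.

> **Algorithm 1: delayed search with parameter $\mu\ge1$**
>
> 1. Set $\lambda=16L\mu$. Give each node $X$ an independent uniform time $t(X)\in[0,1]$.
> 2. Visit the nodes in order of time. Skip $X$ if at least $L$ probes made by time $t(X)/\lambda$ refute it. Otherwise probe $X$.
> 3. Stop when one hypothesis remains, and return it.

The algorithm stops by the end of the scan. Indeed, $P$ and every other unrefuted node are probed. For each hypothesis $X\ne P$, acyclicity implies that one of $X,P$ is a witness against $X$.

*Delayed Parent Search* (DPS) runs independent copies with $\mu=1,2,4,\dots,2^{\lceil\log_2n\rceil}$. They take turns making one probe each until one of them stops. DPS runs in polynomial time and takes only the node names as input.

## 6 Analysis on a Fixed Graph

### 6.1 Expected Number of Interventions

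Call a node $X\ne P$ *$\mu$-local* if at least half of its witnesses $Y$ satisfy $w(Y)\le\mu w(X)$. Define
$$\Phi_\mu=1+\sum_{X\ \mu\text{-local}}\min\Big\{1,\frac{\mu}{w(X)}\Big\}+\#\{X\ne P: X\text{ is not }\mu\text{-local}\}.$$

**Theorem 6.1.** *For every $(G,P)$, we have $N_{\rm DPS}\lesssim\log^3n\cdot\min_{\mu\ge1}\Phi_\mu$.*

The proof is in Appendix A.

### 6.2 Universal Lower Bound

The claimed lower bound becomes true when the symmetric difference is replaced by a union. The proof is in Appendix B.

**Theorem 6.2.** *For every $(G,P)$, we have $\mathrm{OPT}\ge U$.*

Call a node $X\ne P$ a *$\mu$-twin* if $w(X)<s(X)/\mu$, so that $X$ and $P$ have nearly the same ancestors. Let $J_\mu$ be the number of $\mu$-twins.

**Corollary 6.3.** *For every $(G,P)$ and $\mu\ge1$,*
$$U\le\mathrm{OPT}\le N_{\rm DPS}\lesssim(\mu^2U+J_\mu)\log^3n,\qquad F\le1+\mu U+J_\mu.$$

*Proof.* Every witness $Y$ of $X$ has $\mathcal A(Y)\subseteq\mathcal A(P)\cup\mathcal A(X)$, and hence $w(Y)\le s(X)$. A node $X\neq P$ that is not a twin is therefore $\mu$-local, and it has $1/w(X)\le\mu/s(X)$. Now apply Theorems 6.1 and 6.2. ∎

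### 6.3 Worst-Case Graphs

The dependence on twins cannot be removed. The next theorem is proved in Appendix C.

**Theorem 6.4.** *Over DAGs with $n$ nodes,*
$$\inf_{\mathcal L}\ \max_{G,P}\ \frac{N_{\mathcal L}(G,P)}{\mathrm{OPT}(G,P)}=\Theta\Big(\frac n{\sqrt{\log n}}\Big).$$
*Moreover, for every learner $\mathcal L$ and every sufficiently large $t\le n/5$, some instance has*
$$J_2\le3t,\qquad N_{\mathcal L}\ge t/6,\qquad F\ge(t-1)/3,\qquad \mathrm{OPT}\lesssim\sqrt{\log t}.$$

## 7 Analysis on Typical Graphs

Fix $d\ge1$ and integers $0\le d_j\le\min\{d,j-1\}$. Let $\mathbb G(d_1,\dots,d_n)$ be the set of DAGs on $[n]$ in which node $j$ has exactly $d_j$ parents, all smaller than $j$. The learner is told neither the order nor the degrees. Our main result is the following.

**Theorem 7.1.** *For every such sequence, draw $G\in\mathbb G(d_1,\dots,d_n)$ and $P\in[n]$ uniformly and independently. With high probability,*
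$$U\le\mathrm{OPT}(G,P)\le N_{\rm DPS}(G,P)\lesssim d^4\log^8n\cdot U,$$
*and also $U\le F\lesssim d^4\log^8n\cdot U$.*

On these instances the formula $F$ does describe the optimum, up to the stated factor. Some instances must be excluded even when $d=2$ (Remark C.1).

The main step is to show that twins are rare for every degree sequence. The lemma and the theorem are proved in Appendix D.

**Lemma 7.2.** *There is $\mu_0\lesssim d^2\log^2n$ with the following property. Let $G$ be uniform in $\mathbb G(d_1,\dots,d_{n'})$, where $n'\le n$. For all fixed nodes $P\ne X$ and all $m\ge1$,*
$$\mathbb P\{s(X)\ge m\text{ and }X\text{ is a }\mu_0\text{-twin}\}\lesssim\frac{d^3\log n}{m}.$$

### 7.1 Constant In-Degree

**Corollary 7.3.** *Fix $d\ge2$ and take $d_j=\min\{d,j-1\}$ in Theorem 7.1. With high probability, $U$, $\mathrm{OPT}$ and $N_{\rm DPS}$ are all within polylogarithmic factors of $n^{1/d}$. The constants may depend on $d$.*

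For example, when each variable has two parents, about $\sqrt n$ probes are necessary and sufficient.

### 7.2 Erdős–Rényi Random Graphs

Now include each edge $y\to z$ with $y<z$ independently with probability $p\in(0,1]$. Let $P$ be node $i$, and put
$$\Lambda=1+\min\{n,1/p\}\,e^{-pi}.$$

**Theorem 7.4.**

*(a) For all $p$ and $i$, with high probability,*
$$\Lambda/\log n\lesssim U\le\mathrm{OPT}\le N_{\rm DPS}\le\Lambda(\log n)^{O(1)}.$$

*(b) If $i\ge30\log n/p$, then, in expectation over the graph,*
$$\mathbb E N_{\rm DPS}\le(\log n)^{O(1)},\qquad \mathbb E N_{\rm RAPS}\gtrsim\frac1{p\log^2n}.$$

The proof is in Appendix E. For $p=c\log n/n$ and $i=xn$, the optimum is $n^{\max\{0,1-cx\}+o(1)}$. For a uniform parent, the optimum is thus polylogarithmic with probability tending to one exactly when $np/\log n\to\infty$. At $p=100\log n/n$ and $i\ge n/2$, DPS is polylogarithmic while RAPS needs $\Omega(n/\log^3n)$ probes.

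## 8 Conclusion

No parent search algorithm is close to optimal on every graph. The obstruction is a large set of nodes whose ancestors nearly coincide with those of the parent. For every sparse in-degree sequence this obstruction is rare, and delaying elimination then gives near-optimality. We have not optimized the powers of $d$ and $\log n$, and the case of several reward parents remains open.

## A Expected Number of Interventions

*Proof of Theorem 6.1.* Fix $\mu$ and let Algorithm 1 finish its scan, which can only increase its cost. Call $Y\in W(X)$ *near* if $w(Y)\le\mu w(X)$. Consider two conditions.

1. For each node $Y\ne P$, fewer than $L$ of its witnesses have time at most $1/w(Y)$.
2. For each $\mu$-local $X$ with $w(X)\ge16L$, at least $L$ near witnesses have time at most $16L/w(X)$.

For a given node, the first fails with probability at most $\binom{w(Y)}Lw(Y)^{-L}\le1/L!\le n^{-2}$. The count in the second is binomial with mean at least $8L$, so it fails with probability at most $e^{-L}\le n^{-2}$ by Chernoff's bound. Failures therefore add at most $2$ to the expected cost.

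Suppose both conditions hold. By the first, each $Y\neq P$ with $t(Y)\le\lambda/w(Y)$ is probed, and $P$ is never skipped. This covers the witnesses in the second condition, because $16L/w(X)=\lambda/(\mu w(X))\le\lambda/w(Y)$. Hence a local node $X$ is probed only if
$$t(X)<\frac{16L\lambda}{w(X)}=\frac{256L^2\mu}{w(X)}.$$
This inequality is automatic when $w(X)<16L$. The expected cost is thus at most $256L^2\Phi_\mu+2$.

Rounding $\mu\le n$ up to a power of two at most doubles $\Phi_\mu$. For $\mu>n$ we have $\Phi_\mu\ge n$, so the bound is trivial. Running the copies in turn costs a further factor $O(\log n)$. ∎

## B Universal Lower Bound

*Proof of Theorem 6.2.* Let $C$ be the set of nodes outside all descendant sets returned so far. Follow the learner until its first positive probe, or until $C$ is empty. It cannot stop sooner, because $\varnothing$ and all nodes of $C$ are unrefuted.

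A probe outside $C$ is negative and leaves $C$ unchanged. Condition on the learner's coins, the nodes probed so far, and the names of all nodes outside $C$. These determine the transcript, and the remaining names are assigned uniformly to $C$. So the next probe inside $C$ is uniform on $C$.

The probes inside $C$ therefore have the same law as those of RAPS up to and including its first positive probe. In the permutation description, $X$ is one of these probes exactly when it comes first in $\mathcal A(P)\cup\mathcal A(X)$. Indeed, an earlier ancestor of $P$ ends this phase. An earlier ancestor of $X$ is either probed or lies below a probed node, and in both cases $X$ is removed. The expected number of these probes is $\sum_X1/s(X)=U$. ∎

## C Worst-Case Competitive Ratio

*Proof of Theorem 6.4.*

**Upper bound.** Let $q=\lfloor\sqrt{\log_2n}\rfloor$. After $j$ probes, membership in the returned sets divides the unprobed nodes into at most $2^j$ *cells*. A *trial* starts afresh and makes $q$ probes, each time choosing a uniform nonempty cell and then a uniform node in it. Our learner repeats trials until it can stop. It probes at most $n$ distinct nodes, which suffices when $\mathrm{OPT}\ge q/2$.

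Otherwise some learner $\mathcal L$, which we may assume never repeats a probe, stops within $q$ probes with probability at least $1/2$. Permuting names within cells preserves its transcript. Its next probe is thus uniform within whichever cell it selects.

Consequently, a trial produces any given sequence of at most $q$ nodes with at least $2^{-q^2/2}\ge n^{-1/2}$ times the probability that $\mathcal L$ does. Each trial succeeds with probability at least $1/(2\sqrt n)$. The expected cost is at most $2q\sqrt n\lesssim n/q$, and $\mathrm{OPT}\ge1$.

**Construction.** Now let $q=\lceil\sqrt{\log_2t}\rceil$, $M=q2^q$ and $B=\lceil40\log M\rceil$. For large $t$ we have $M\le t/2$. Choose a binary $M\times B$ matrix with these properties:

- Its rows differ from each other, and from both constant rows, in more than $B/3$ places.
- Its column sums are positive and distinct.

A random matrix works. Each distance condition fails with probability at most $e^{-B/18}\le M^{-2.2}$, and each column condition fails with probability $O(M^{-1/2})$.

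The graph has four kinds of nodes.

- There are $M$ *middle nodes*, one for each row.
- There are $t$ *keys*, each a child of a different $q$-subset of the middle nodes. This is possible since $\binom Mq\ge2^{q^2}\ge t$.
- There are $t$ *leaves*, each a child of every middle node.
- The remaining nodes, at least $n/2$, are *markers*, split as evenly as possible into $B$ types. A marker of type $a$ points to the middle nodes with a $1$ in column $a$, and to all keys and leaves.

Choose a key $\rho$ and a leaf $P$, and add the edge $\rho\to P$. Markers are not $2$-twins, so $J_2\le3t$. Every other leaf $X$ has $W(X)=\{X,P,\rho\}$, so $F\ge(t-1)/3$.

**A learner designed for the instance.** Probe uniform nodes until at least $2B/3$ marker types have appeared. The size of a descendant set identifies a marker and its type. Each probe finds a new type with probability at least $1/12$, so this takes $O(B)=O(q)$ probes in expectation.

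The distance property now identifies every middle node. Probe the $q$ middle parents of $\rho$ and one further middle node. Only $\rho$ lies below the first $q$ and not below the last. Probe $\rho$ and then its child $P$, which refutes every other hypothesis. Thus $\mathrm{OPT}\lesssim q$.

**An arbitrary learner.** Fix its coins and the names, and draw $\rho$ and $P$ uniformly. Until one of them is probed, the answers do not depend on their choice. The first $\lfloor t/4\rfloor$ probes therefore miss both with probability at least $3/4$. In that case another leaf is still unrefuted. Averaging shows that some choice of $(\rho,P)$ has $N_{\mathcal L}\ge t/6$. Taking $t=\lfloor n/5\rfloor$ gives the lower bound on the ratio. ∎

**Remark C.1.** In-degree two already forces a ratio $\Omega(n/\log^4n)$. For $n=3t$, take a path $v_1\to\dots\to v_t$, a child $k_j$ of each $v_j$, and $t$ leaves below $v_t$. Add an edge from one key $k_r$, with $r\le t/2$, to one leaf $P$. By the preceding argument, every learner needs $\Omega(t)$ probes for some choice of $(r,P)$.

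A learner that knows $r$ can tell from $|\mathcal D(Y)|$ whether $Y\in\mathcal A(k_r)$. It can therefore run DPS with target $k_r$. For that target every node is $1$-local, $w(v_j)$ and $w(k_j)$ are at least $|j-r|$, and leaves have $w\ge t/2$. So $\Phi_1\lesssim\log n$, and the learner reaches $k_r$ and then $P$ in $O(\log^4n)$ probes.

## D Graphs with Prescribed In-Degrees

Give node $j$ an ordered list of $d_j$ *slots*, each pointing to a different parent. All assignments of slots are equally likely.

We reveal $S=\mathcal A(P)\cup\mathcal A(X)$ by examining the nodes in decreasing order. At *time $z$*, just before examining $z$, we know $M_z=S\cap(z,n']$. A slot of a node in $M_z$ is *open* if it points into $[z]$. Let $u_z$ be the number of open slots, and let $h$ be the number that point to $z$. Given the past, each open slot points to $z$ with probability $1/z$. Slots of different nodes are independent, and two slots of one node cannot both point to $z$. Hence, given the past,
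$$\mathbb Eh=u_z/z,\qquad \mathbb E\,h(h-1)\le u_z^2/z^2.\tag{1}$$

*Proof of Lemma 7.2.* We may assume $m\le n$. The *arrivals* of $z$ are the $h$ open slots pointing to it, plus one extra arrival if $z\in\{P,X\}$. Thus $z\in S$ exactly when it has an arrival.

Call $z\in S$ *clean* if it has exactly one arrival, and that arrival is either the extra one or a slot of a clean node. By induction, a clean node has exactly one directed path, possibly trivial, ending in $\{P,X\}$. Every clean node is therefore a witness against $X$.

Let $c_z$ count the open slots of unclean nodes, and put $x_z=c_z/u_z$. Ratios are zero when $u_z=0$. We will show that $x_z$ is likely to stay below $1/2$ until a substantial part of $S$ has been revealed.

**Step 1: a switching.** We claim that
$$\mathbb E[c_z/u_z^2]\lesssim d\log n/z\qquad\text{for }z\ge2d.\tag{2}$$

Let $\ell(G)$ be the number of nodes on a longest directed path, and let $H=\sum_{j\le n}1/j$. The expected number of paths with $k$ edges is at most $n(dH)^k/k!$. Hence $\mathbb E\ell\lesssim d\log n$.

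Take an assignment $G$ and a slot $a$ of an unclean node that is open at time $z$. Start a walk at the owner of $a$. As long as the current node has exactly one arrival and that arrival is a slot, move to the owner of that slot. The walk stays among unclean nodes, so it ends at a node $y>z$ with at least two arrivals.

Choose a slot $a'$ among the arrivals of $y$, and redirect it into $[z]$. At least $z-d$ targets are allowed. Each resulting assignment $G'$ has the same $M_z$, because $y$ keeps an arrival. It has $u'=u_z+1$ open slots.

The walk from the owner of $a$ in $G'$ still passes through $y$. Given $G'$, there are at most $u'(u'-1)$ choices for $(a,a')$ and then at most $\ell(G')$ choices for $y$. These choices determine $G$. Giving each switching weight $u_z^{-2}=(u'-1)^{-2}$ yields
$$(z-d)\sum_G\frac{c_z}{u_z^2}\le\sum_{G':\,u'\ge2}\frac{u'(u'-1)\,\ell(G')}{(u'-1)^2}\le2\sum_{G'}\ell(G').$$
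This proves (2).

**Step 2: the unclean fraction stays small.** Put $\eta=1/(44d^2H)$. Call time $z$ *active* if $z>m/2$ and $|M_z|<\eta z$. The active times form an initial segment of the scan.

Fix an active time and condition on the past. Write $u=u_z$, $x=x_z$ and $\xi=x_{z-1}-x_z$. If $u=0$, then $\xi=0$. Otherwise $M_z$ is nonempty, so $z>1/\eta\ge2d$, and also $u<d\eta z$. We always have
$$|\xi|\le2(h+d)/u.\tag{3}$$
This is trivial if $h>u/2$. Otherwise $u_{z-1}\ge u/2$, and closing $h$ slots and opening at most $d$ gives $|c_{z-1}-xu_{z-1}|\le h+d$.

Suppose $z\notin\{P,X\}$. Let $\delta_a$ be the value of $\xi$ when $a$ is the only open slot pointing to $z$. Then
$$\delta_a=\frac{(d_z-1)\big(\mathbf 1\{\text{the owner of }a\text{ is unclean}\}-x\big)}{u+d_z-1},$$
except that $\delta_a=-x$ when $u=1$ and $d_z=0$. In all cases,
$$\sum_a\delta_a\le0,\qquad\sum_a\delta_a^2\le4d^2x/u.$$
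If $h\le1$, then $\xi$ equals the sum of $\delta_a$ over the slots pointing to $z$. If $h\ge2$, then (3) gives $|\xi|\le3dh/u$, and $\xi$ differs from that sum by at most $7dh/u$. By (1),
$$\mathbb E\xi\le\frac{7du}{z^2}\le\frac{7d^2\eta}z,\qquad \mathbb E\xi^2\le\frac{4d^2x}{uz}+\frac{18d^2}{z^2}.$$

The case $z\in\{P,X\}$ with $u\ge1$ occurs at most once. There $-dx/u\le\xi\le0$ if $h=0$, and $|\xi|\le4dh/u$ otherwise. So
$$\mathbb E\xi\le4d/z\le4d\eta,\qquad\mathbb E\xi^2\le d^2x/u+32d^2/z.$$

Over any initial segment of active times, the conditional means sum to at most $11d^2\eta H=1/4$. Since $x/u=c_z/u_z^2$, inequality (2) bounds the expected sum of the second moments by a constant times
$$d^3\log n\Big(\frac1m+\sum_{z>m/2}\frac1{z^2}\Big)\lesssim\frac{d^3\log n}m.$$
Apply Doob's maximal inequality to the sum of the centered increments. Except with probability $O(d^3\log n/m)$, we have $x_z<1/2$ at every active time.

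**Step 3: counting witnesses.** Consider an active time $z\notin\{P,X\}$ with $x_z<1/2$. Given the past and the event $z\in S$, inequality (1) shows that $z$ is clean with probability at least
$$\frac{(u_z-c_z)/z-u_z^2/z^2}{u_z/z}\ge\frac14.$$
List the nodes of $S$ found at such times. Apply the Azuma–Hoeffding inequality and a union bound over $j$. Except with probability $1/n\le1/m$, every initial segment of this list of length $j\ge64\log n$ contains at least $j/8$ clean nodes.

Let $\sigma\ge0$ be the first inactive time. Outside the two failure events, and using $w(X)\ge1$, we obtain
$$|M_\sigma|\le(64\log n+2)\,w(X).$$
Also $|S|\le\sigma+|M_\sigma|$. If $|S|\ge m$, inactivity gives either $\sigma\le|S|/2$ or $\sigma\le|M_\sigma|/\eta$. In both cases $|S|\le(1+1/\eta)|M_\sigma|$. The lemma follows with $\mu_0=(1+1/\eta)(64\log n+2)$. ∎

*Proof of Theorem 7.1.* For each power of two $m\le n$, let
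$$V_m=\{X:m\le|\mathcal A(X)|<2m\}.$$
The classes with fewer than $n/\log^2n$ nodes together contain $O(n/\log n)$ nodes. With high probability, $P$ therefore lies in a class $V_m$ of at least that size, and then
$$U\ge\frac{|V_m|}{4m}\ge\frac n{4m\log^2n}.$$

For each fixed $m$, Lemma 7.2 gives
$$\mathbb E\big[J_{\mu_0}\mathbf 1\{P\in V_m\}\big]\lesssim\frac{nd^3\log n}m.$$
Use Markov's inequality with a factor $\log^2n$, and take a union bound over $m$. With high probability, the class containing $P$ satisfies $J_{\mu_0}\lesssim nd^3\log^3n/m$. Hence $J_{\mu_0}\lesssim d^3\log^5n\cdot U$. Corollary 6.3 now gives both claims. ∎

*Proof of Corollary 7.3.* By Theorem 7.1, it suffices to estimate $U$. Constants here may depend on $d$. We run the scan for the ancestors of a single node.

By (1), $\mathbb Eu_{z-1}\le(1+(d-1)/z)\,\mathbb Eu_z$ after the starting node. So $\mathbb Eu_z\le d(n/z)^{d-1}$, and for every $X$,
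$$\mathbb E|\mathcal A(X)|\le1+\sum_z\min\{1,dn^{d-1}/z^d\}\lesssim n^{1-1/d}.$$
The Cauchy–Schwarz and Markov inequalities give $U\ge n^2/\sum_Xs(X)\gtrsim n^{1/d}/\log n$ with high probability.

For the other direction, we may assume $P\ge n/\log n$. Put $z_0=\lfloor P^{1-1/d}/\log n\rfloor$ and scan the ancestors of $P$. For $z_0\le z<P$ we have $u_z\ge d$. Define $f_z=1/(u_z-d+1)$, so that $f_{P-1}=1$.

If $h\ge1$, then $f_{z-1}=1/(u_z-h+1)$. Check $h=0,1$ directly, and use $h(u_z-h+1)\ge u_z$ for $h\ge2$. This gives
$$\frac{f_{z-1}}{f_z}\le1-\frac{(d-1)h}{u_z}+\frac{d\,h(h-1)}{u_z}.$$
While $u_z\le z_0$, the conditional mean of this ratio is at most $1-(d-1)/z+dz_0/z^2$.

Let $E$ be the event that $u_z\le z_0$ for all $z\ge z_0$. Multiplying the bounds gives
$$\frac{\mathbb P(E)}{z_0}\le\mathbb E[f_{z_0}\mathbf 1_E]\le e^d\Big(\frac{z_0+1}P\Big)^{d-1}.$$
Thus $\mathbb P(E)\lesssim\log^{-d}n$. Outside $E$ we have $|\mathcal A(P)|\ge z_0/d$, and so $U\le n/|\mathcal A(P)|\lesssim n^{1/d}\log^2n$. ∎

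## E Erdős–Rényi Graphs

*Proof of Theorem 7.4.* Put $b=1/p$ and $g=\lceil13b\log n\rceil$. View $G$ as part of the same random graph on $\mathbb Z$.

**Growth of ancestor sets.** Let $T_k$ be the distance from a node to its $k$-th closest ancestor, counting the node itself as the first. With $u$ ancestors found, the wait for the next is geometric with parameter $1-(1-p)^u$. It is stochastically at most $1+bE_u/u$, where the $E_u$ are independent standard exponentials. The sum $\sum_{u<k}E_u/u$ has the law of the maximum of $k-1$ such variables. Therefore
$$\mathbb P\{T_k>k-1+bt\}\le(k-1)e^{-t}\qquad(k\ge2).\tag{4}$$
The same bound holds for descendants.

Let $E$ be the event that $y\in\mathcal A(z)$ for all $y,z\in[n]$ with $z-y\ge g$. We claim that $\mathbb P(E)\ge1-2/n$. We may assume $g<n$.

Apply (4) with $k=\lceil2b\log n\rceil$ and $t=4\log n$. Except with probability $2n^{-3}$, node $y$ has $k$ descendants within distance $6b\log n$, and $z$ has $k$ ancestors within that distance. The two intervals are disjoint, so the probability that no edge joins the two sets is $(1-p)^{k^2}\le n^{-3}$. A union bound over pairs proves the claim.

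Next, let $m=\lceil\min\{b,e^{pi}\}/\log n\rceil$. Taking $k=m$ and $t=p(i-m)$ in (4) gives $\mathbb P\{|\mathcal A(P)|<m\}\le e^2/\log n$. The case $m=1$ is trivial.

**Lower bound in (a).** Counting paths gives $\mathbb E|\mathcal A(j)|\le(1+p)^{j-1}$. For $k=\min\{n,\lceil b\rceil\}$, it follows that $\mathbb E\sum_{X\le k}s(X)\le4ke^{pi}$. With high probability,
$$U\ge\frac{k^2}{\sum_{X\le k}s(X)}\ge\frac{ke^{-pi}}{4\log n}.$$
Combine this with $U\ge1$.

**Upper bounds for DPS.** Assume $E$ and $|\mathcal A(P)|\ge m$. For every $X$,
$$W(X)\subseteq\big(\min\{X,i\}-g,\ \max\{X,i\}\big],\qquad |X-i|-g\le w(X)\le|X-i|+g.$$
If $|X-i|\ge2g$, each witness $Y$ has $w(Y)\le|X-i|+2g\le4w(X)$. These nodes contribute $O(\mu\log n)$ to $\Phi_\mu$ for any $\mu\ge4$.

The other nodes and all their witnesses lie in $V'=(i-3g,i+2g]\cap[n]$. Ancestry between nodes of $V'$ is the same in $G$ and in the induced graph $G'$. Except with probability $1/n$, all in-degrees of $G'$ are $O(\log n)$. Given its in-degrees, $G'$ is uniform, so Lemma 7.2 applies to it with $\mu_0=(\log n)^{O(1)}$.

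Let $s'(X)$ denote $s(X)$ computed in $G'$, and suppose $|X-i|<2g$. There are two cases.

- If $i\le3g$, then $s'(X)=s(X)$.
- If $i>3g$, then $s'(X)\ge2g$, while each witness $Y$ has $w(Y)\le4g$.

In both cases $s'(X)\ge m$, and $w(Y)\le2s'(X)$ for every witness $Y$. Unless $X$ is a $\mu_0$-twin in $G'$, it is therefore $2\mu_0$-local in $G$ and contributes at most $2\mu_0^2/m$ to $\Phi_{2\mu_0}$. By Lemma 7.2, the twins contribute at most $|V'|(\log n)^{O(1)}/m$ in expectation.

Since $|V'|/m\lesssim\Lambda\log^2n$, we obtain
$$\mathbb E\big[\Phi_{2\mu_0}\mathbf 1\{E,\ |\mathcal A(P)|\ge m\}\big]\le\Lambda(\log n)^{O(1)}.$$
Theorem 6.1 and Markov's inequality prove (a).

In (b) we have $i\ge2g$ and $\Lambda\le2$. The event $E$ then implies $|\mathcal A(P)|\ge m$, and its failure adds at most $2$ to the expected cost. This proves the bound for DPS in (b).

**Lower bound for RAPS.** We may assume $b\ge100$. Put $\ell=\lceil e^2gp\rceil\lesssim\log n$. Let $S_X$ be the set of nodes in $(X,X+g]$ that are reached from $X$ by exactly one path, where that path has at most $\ell$ edges.

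Among the first $u$ descendants of $X$, let $a_u$ be the number reached by exactly one path, so that $a_1=1$. The next descendant has exactly one edge from these $u$ nodes with probability at least $1-pu$. Given this, the tail of that edge is uniform. Hence
$$\frac{\mathbb Ea_{u+1}}{u+1}\ge\frac{\mathbb Ea_u}u-p.$$
For $k=\lfloor b/4\rfloor$, this gives $\mathbb Ea_k\ge3k/4$.

By (4), these $k$ descendants lie within distance $g$ with probability $1-o(1)$. A path of $\ell$ edges from $X$ within that distance exists with probability at most $\binom g\ell p^\ell\le e^{-\ell}$. Thus $\mathbb E|S_X|\ge k/2$.

Let $Z$ count the pairs $(X,Y)$ with $Y<P$ and $Y,P\in S_X$. Translation invariance and Jensen's inequality give
$$\mathbb EZ=\mathbb E\binom{|S_0|}2\gtrsim b^2.$$
Since $Z\le g^2$ and $\mathbb P(E)\ge1-2/n$, also $\mathbb E[Z\mathbf 1_E]\gtrsim b^2$.

Fix a graph in $E$ and a pair counted by $Z$. Let $I$ be the union of the paths from $X$ to $Y$ and from $X$ to $P$. Consider the event that, in the permutation of RAPS, $X$ comes first in $(P-2g,P]$ and $Y$ comes first in $I\setminus\{X\}$. Its probability is at least $1/(4g\ell)$.

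On this event, each node probed before $X$ is either an ancestor of $X$ or larger than $P$. Neither kind removes $X$ or $Y$. So $X$ is probed, and the candidate set shrinks to a subset of $\mathcal D(X)$. From then on only probes in $I$ can remove $Y$, so $Y$ is probed too.

For a fixed $Y$, these events are disjoint for different $X$. Therefore
$$\mathbb EN_{\rm RAPS}\ge\frac{\mathbb E[Z\mathbf 1_E]}{4g\ell}\gtrsim\frac b{\log^2n}.\qquad∎$$

## F Regret Bounds

*Proof of Theorem 4.3.* Take $B=O(\log(nKT)/\min\{\varepsilon,\Delta\}^2)$ observational samples, and $B$ samples for each value of each probed node. By Hoeffding's inequality and a union bound, the following holds except with probability $1/T$: all empirical marginals are accurate to $\varepsilon/4$, and all empirical reward means are accurate to $\Delta/4$.

Interventions do not change the laws of non-descendants. Thresholding the observed changes at $\varepsilon/2$ and $\Delta/2$ therefore implements every probe correctly. The search and the failure event cost at most $(KN_{\rm DPS}+1)B+1$ in expected regret.

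One of the $K$ interventions on $P$ is optimal. UCB on these arms has expected regret $O(\sum_{x:\Delta_x>0}\log T/\Delta_x)$ (Lattimore and Szepesvári, 2020, Theorem 7.1). This proves the upper bound.

For the converse, let the sources equal $0$, let every other variable be the OR of its parents, and let $R$ equal the value of $P$. Both assumptions hold. The action $do(Y=1)$ is exactly a probe of $Y$, and all other atomic actions and observations reveal nothing.

Every round before the first positive probe has regret $1$. If the learner has made no positive probe by round $T$, extend it to probe all remaining nodes. By Appendix B, the number of negative probes inside $C$ before the first positive probe has mean $U-1$. This number is at most $n\le T$, so it never exceeds the regret of the first $T$ rounds. ∎
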